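# Worst-Case Probabilities over Nested Moment Ambiguity Sets: A Proof by One Conic Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Hanasusanto, Roitch, Kuhn and Wiesemann showed that the smallest probability assigned to a polyhedron by a nested moment ambiguity set is the optimal value of an explicit conic program. We give a simpler proof under the boundedness, nesting, dimension, strict feasibility and Slater conditions of their paper. Two elementary constructions turn distributions into finitely many weighted points and back. The theorem then follows from one application of finite-dimensional conic duality, without semi-infinite programs or the duality theory of moment problems. We also show that the dimension condition cannot be omitted, and we adjust the conic program to the case where it fails.

## 1 Introduction

Suppose that a system operates safely when its random parameters $\tilde z\in\mathbb R^P$ satisfy the inequalities $s_j^\top\tilde z\le t_j$, $j\in\mathcal J=\{1,\dots,J\}$, written jointly as $S\tilde z\le t$. If the distribution of $\tilde z$ is known only up to membership in an *ambiguity set* $\mathcal P$, the best available safety guarantee is the value of the *uncertainty quantification problem*

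$$
v=\inf_{\mathbb P\in\mathcal P}\ \mathbb P[S\tilde z\le t]. \tag{1}
$$

The basic reformulation theorem of Hanasusanto et al. [3, Theorem 3] expresses $v$ as a conic program of polynomial size for the nested moment ambiguity sets of Wiesemann et al. [11]. This theorem is our subject. We do not revisit the results of [3] on symmetry, unimodality or hardness.

The proof in [3] dualizes in two layers. The strong duality theorem for moment problems [5, 8] first converts (1) into a semi-infinite program. Its constraint is then split into a family of robust constraints over non-convex sets. These sets are replaced with convex ones by an identity that is asserted without proof, and each robust constraint is dualized separately. Dualizing first over distributions and then over realizations remains the usual approach, see [6, 9].

Several authors have worked on the primal side, and we borrow from them. The closest precedent is the proof of the generalized Chebyshev bound by Vandenberghe et al. [10], who build a discrete distribution from one semidefinite program and obtain the bound from its dual. Han et al. [2] treat piecewise convex moment constraints by merging the mass on each convex piece into one atom, with the weighted atoms as variables. Finite primal programs also appear in [4]. Zhen et al. [12] avoid abstract semi-infinite duality through a general theory of robust convex optimization. Nested ambiguity sets pose an additional obstacle. They bound the probabilities of convex sets from above as well as from below, and a merged atom may land in a confidence set that held none of the merged mass.

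In this paper we

- overcome this obstacle by splitting each atom along a line parallel to the safety constraint that it violates;
- deduce [3, Theorem 3], under the assumptions of [3], from a single use of conic duality;
- show that the dimension condition of [3] is needed for this theorem, and correct the program when the condition fails.

The decomposition of the support into shells comes from [3, 11], and the splitting step proves the geometric fact that [3] leaves unproved. The simplification is that, once this fact is applied to distributions directly, both layers of dualization reduce to one finite-dimensional step.

Section 2 fixes the assumptions, Section 3 states the results, and Section 4 compares the two proofs. The appendix contains all proofs.

**Notation.** For a proper cone $\mathcal K$ with dual $\mathcal K^\star$, we write $x\preccurlyeq_{\mathcal K}y$ if $y-x\in\mathcal K$. We write $X\Subset Y$ if $X$ lies in the relative interior of $Y$. The indicator of a statement $\mathcal E$ is $\mathbb I_{[\mathcal E]}$, and $\delta_x$ is the unit mass at $x$.

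## 2 Ambiguity Sets

We combine $z$ and an auxiliary vector $u\in\mathbb R^Q$ into $x=(z,u)$, and we put $\sigma_j=(s_j,0)$, so that $\sigma_j^\top x=s_j^\top z$. A *nested moment ambiguity set* consists of all distributions $\mathbb P$ on $\mathbb R^{P+Q}$ with

$$
\mathbb E_{\mathbb P}[M\tilde x]=b,\qquad \underline p_i\le\mathbb P[\tilde x\in\mathcal C_i]\le\overline p_i\quad\forall i\in\mathcal I=\{1,\dots,I\}. \tag{2}
$$

Here $M=[A\ \ B]$ has $K\ge 0$ rows, and the *confidence sets* are

$$
\mathcal C_i=\{x: G_ix\preccurlyeq_{\mathcal K_i}d_i\},\qquad G_i=[C_i\ \ D_i],
$$

for proper cones $\mathcal K_i$. As in [3], each $\mathcal C_i$ is assumed to be *essentially strictly feasible*: one of its points satisfies all of its non-polyhedral constraints strictly. The next three conditions are also taken from [3, Section 2.1].

**(B)** We have $\underline p_I=\overline p_I=1$, and $\mathcal C_1,\dots,\mathcal C_{I-1}$ are bounded subsets of $\mathcal C_I$.

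**(N)** If $i\ne k$, then $\mathcal C_i\Subset\mathcal C_k$, $\mathcal C_k\Subset\mathcal C_i$ or $\mathcal C_i\cap\mathcal C_k=\emptyset$.

**(N′)** A confidence set that contains another one has affine dimension at least two.

In [3], condition (N′) is announced in the text as a requirement for some of the results, and it is not repeated in Theorem 3. Example 1 shows that the theorem needs it. The three conditions imply that the confidence sets are distinct: a repeated set would be compact and relatively open, hence a point, contrary to (N′).

Let $\mathcal M$ be the set of finite nonnegative Borel measures on $\mathcal C_I$ under which $Mx$ is integrable, and define

$$
f(x)=\big(Mx,\ \mathbb I_{[x\in\mathcal C_1]},\dots,\mathbb I_{[x\in\mathcal C_I]}\big),\qquad
\mathcal B=\{b\}\times\prod_{i\in\mathcal I}[\underline p_i,\overline p_i].
$$

By (B), the ambiguity set is $\mathcal P=\{\mu\in\mathcal M:\int f\,\mathrm d\mu\in\mathcal B\}$. The Slater condition of [3], which is condition (3.12) of [8], asks that these constraints on $\mu$ remain solvable when their right-hand sides are slightly perturbed. We need only the following consequence, in which the two bounds on each probability move together.

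**(S)** For every sufficiently small $e\in\mathbb R^{K+I}$, some $\mu\in\mathcal M$ satisfies $\int f\,\mathrm d\mu+e\in\mathcal B$.

## 3 Uncertainty Quantification

Let $\mathcal A(i)=\{i\}\cup\{k\in\mathcal I:\mathcal C_i\Subset\mathcal C_k\}$, and let $a_i\in\{0,1\}^I$ be its incidence vector. Define the convex *cells*

$$
\mathcal C_{i0}=\mathcal C_i,\qquad \mathcal C_{ij}=\{x\in\mathcal C_i:\sigma_j^\top x>t_j\}\quad(j\in\mathcal J).
$$

The nonempty cells are indexed by $\mathcal R=(\mathcal I\times\{0\})\cup\mathcal L$, where $\mathcal L=\{(i,j)\in\mathcal I\times\mathcal J:\mathcal C_{ij}\neq\emptyset\}$.

**Theorem 1 ([3, Theorem 3])** *Let $\mathcal P$ be given by (2) with essentially strictly feasible confidence sets, and assume (B), (N), (N′) and (S). Then the worst-case probability (1) equals the optimal value of*

$$
\begin{array}{lll}
\sup & b^\top\gamma+\displaystyle\sum_{i\in\mathcal I}\big(\underline p_i\lambda_i-\overline p_i\kappa_i\big)\\[2mm]
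\text{s.t.} & \gamma\in\mathbb R^K,\ \ \lambda,\kappa\in\mathbb R^I_+,\ \ \phi_i,\psi_{ij}\in\mathcal K_i^\star,\ \ \tau_{ij}\in\mathbb R_+\\[1mm]
& a_i^\top(\lambda-\kappa)+d_i^\top\phi_i\le1,\quad M^\top\gamma=G_i^\top\phi_i & \forall i\in\mathcal I\\[1mm]
& a_i^\top(\lambda-\kappa)+d_i^\top\psi_{ij}-\tau_{ij}t_j\le0,\quad M^\top\gamma+\tau_{ij}\sigma_j=G_i^\top\psi_{ij} & \forall (i,j)\in\mathcal L,
\end{array} \tag{3}
$$

*and the supremum is attained.*

Separating the $z$- and $u$-components of the equations turns (3) into problem (17) of [3].

The idea of the proof is to record only a mass $m_r$ and a first moment $y_r$ for each cell $r\in\mathcal R$. Mass in the cells $(i,0)$ is counted as safe, and all other mass as unsafe. For $\xi=(m_r,y_r)_{r\in\mathcal R}$, put

$$
c(\xi)=\sum_{i\in\mathcal I}m_{i0},\qquad F(\xi)=\sum_{(i,j)\in\mathcal R}(My_{ij},\,m_{ij}a_i).
$$

The resulting model of (1) is the finite conic program

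$$
\begin{array}{lll}
\inf & c(\xi)\\[1mm]
\text{s.t.} & F(\xi)\in\mathcal B\\[1mm]
& m_{ij}\ge0,\quad G_iy_{ij}\preccurlyeq_{\mathcal K_i}m_{ij}d_i & \forall(i,j)\in\mathcal R\\[1mm]
& \sigma_j^\top y_{ij}\ge t_jm_{ij} & \forall(i,j)\in\mathcal L.
\end{array} \tag{4}
$$

We show that (4) has optimal value $v$ and that (3) is its dual. The proof also converts nearly optimal solutions of (4) into nearly worst-case distributions with at most $2|\mathcal R|$ atoms.

*Example 1 (Necessity of the Dimension Condition)* Take $P=1$, $Q=0$, $\mathcal C_1=[-1,1]$ and $\mathcal C_2=[-2,2]$. Require $\mathbb E_{\mathbb P}[\tilde z]=1/4$, $\mathbb P[\mathcal C_1]=1/2$ and $\mathbb P[\mathcal C_2]=1$, and let the safety constraint be $z\le0$. Conditions (B) and (N) hold. So does (S), as one sees by perturbing the weights and the first atom of $\frac12\delta_{1/2}+\frac14\delta_{-2}+\frac14\delta_2$. Taking expectations in

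$$
z\ge\mathbb I_{[|z|>1]}-3\,\mathbb I_{[z\le0]}\qquad\forall z\in[-2,2]
$$

gives $v\ge1/12$. However, $m_{11}=m_{21}=1/2$ and $y_{11}=y_{21}=1/8$, with all other variables zero, is feasible in (4) at cost $0$. By weak duality, the value of (3) is at most $0$.

A change of thresholds removes this discrepancy.

**Proposition 1** *Let the confidence sets be distinct, and let all assumptions of Theorem 1 other than (N′) hold. For $(i,j)\in\mathcal L$, set $t_{ij}=t_j$ unless $\mathcal C_i$ is one-dimensional and some $\mathcal C_k\subsetneq\mathcal C_i$ meets the hyperplane $\sigma_j^\top x=t_j$. In that case, let $t_{ij}$ be the maximum of $\sigma_j^\top x$ over the largest such $\mathcal C_k$. Then the conclusion of Theorem 1 holds with $t_{ij}$ replacing $t_j$ in the constraints indexed by $(i,j)$.*

## 4 Summary

Table 1 lists the ingredients of the two proofs. The present argument cites only the conic duality theorem, which the proof in [3] needs as well.

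**Table 1** Ingredients of the two proofs of Theorem 1.

| | Proof in [3] | This paper |
|---|---|---|
| Strong duality for moment problems | cited | not needed |
| Semi-infinite constraints | split, convexified and closed | none |
| Applications of conic duality | $I+\lvert\mathcal L\rvert$ | one |
| Passage from shells to convex cells | asserted | proved (Lemmas 1 and 2) |

## References

1. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001. Updated version available as online lecture notes.
2. S. Han, M. Tao, U. Topcu, H. Owhadi, and R. M. Murray. Convex optimal uncertainty quantification. *SIAM Journal on Optimization*, 25(3):1368–1387, 2015.
3. G. A. Hanasusanto, V. Roitch, D. Kuhn, and W. Wiesemann. A distributionally robust perspective on uncertainty quantification and chance constrained programming. *Mathematical Programming B*, 151(1):35–62, 2015.
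4. G. A. Hanasusanto, V. Roitch, D. Kuhn, and W. Wiesemann. Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3):751–767, 2017.
5. K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14(1):185–197, 1962.
6. D. Kuhn, S. Shafiee, and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.
7. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
8. A. Shapiro. On duality theory of conic linear problems. In *Semi-Infinite Programming*, pages 135–165. Kluwer Academic Publishers, 2001.
9. Y. Tian and B. Zeng. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123, 2026.
10. L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64, 2007.
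11. W. Wiesemann, D. Kuhn, and M. Sim. Distributionally robust convex optimization. *Operations Research*, 62(6):1358–1376, 2014.
12. J. Zhen, D. Kuhn, and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760, 2021.

## Appendix: Proofs

We use the conic duality theorem in the following standard form. See the refined conic duality theorem in the updated version of [1], or combine the polyhedral case of [7, Theorem 31.1] with linear programming duality.

> **Conic duality.** Consider the minimization of a linear function of finitely many variables, subject to finitely many linear constraints and conic inequalities with respect to proper cones. If the problem is bounded below and some feasible point satisfies all non-polyhedral constraints strictly, then the Lagrangian dual has the same optimal value and attains it.

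Let $U_i$ be the union of the confidence sets strictly contained in $\mathcal C_i$. By (B) and (N), $U_i$ is a compact subset of the relative interior of $\mathcal C_i$. We call $\overline{\mathcal C}_i=\mathcal C_i\setminus U_i$ the $i$-th *shell*. By (N), the confidence sets containing a point $x\in\mathcal C_I$ form a chain, and $x$ lies in the shell of the smallest one only. Thus the shells partition $\mathcal C_I$, and

$$
f(x)=(Mx,a_i)\qquad\forall x\in\overline{\mathcal C}_i. \tag{5}
$$

A *configuration* is a vector $\xi=(m_r,m_rx_r)_{r\in\mathcal R}$ with $m_r\ge0$ and $x_r\in\mathcal C_r$. It satisfies all constraints of (4) except possibly $F(\xi)\in\mathcal B$. Two auxiliary results take us from measures to configurations and back.

**Lemma 1 (Merging)** *For every $\mu\in\mathcal M$ there is a configuration $\xi$ with $F(\xi)=\int f\,\mathrm d\mu$ and $c(\xi)=\mu[Sz\le t]$.*

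*Proof.* Recall that an integrable random vector with values in a convex set, closed or not, has its mean in that set. Otherwise, some hyperplane through the mean would have the set on one side. The vector would then lie in this hyperplane almost surely, and induction on the dimension gives a contradiction.

Label each $x\in\mathcal C_I$ with $(i,j)$, where $i$ indexes its shell and $j$ indexes the first safety constraint that it violates, with $j=0$ if there is none. The points labeled $r$ form a Borel set $E_r\subseteq\mathcal C_r$. Put $m_r=\mu[E_r]$. If $m_r>0$, the mean of $Mx$ over $E_r$ lies in the convex set $M\mathcal C_r$, so it equals $Mx_r$ for some $x_r\in\mathcal C_r$. If $m_r=0$, choose any $x_r\in\mathcal C_r$. The first claimed identity follows from (5). The second holds because the safe points are exactly those with $j=0$. □

**Lemma 2 (Splitting)** *For every configuration $\xi$ there is $\nu\in\mathcal M$, supported on at most $2|\mathcal R|$ points, with $\int f\,\mathrm d\nu=F(\xi)$ and $\nu[Sz\le t]\le c(\xi)$.*

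*Proof.* We claim that for $r=(i,j)$, the point $x_r$ is a convex combination of two points of $\mathcal C_r\cap\overline{\mathcal C}_i$. This is trivial if $x_r\notin U_i$. Otherwise, (N′) provides a line $\ell$ through $x_r$ in the affine hull of $\mathcal C_i$ on which $\sigma_j^\top x$ is constant (any line will do if $j=0$). The compact set $\ell\cap U_i$ lies in the relative interior of $\mathcal C_i$. Points of $\ell$ slightly beyond its two ends therefore lie in $\overline{\mathcal C}_i$. They enclose $x_r$, and they belong to $\mathcal C_r$ by the choice of $\ell$. This proves the claim.

For each $r$, distribute the mass $m_r$ over these two points so that their mean is $x_r$, and let $\nu$ be the resulting measure. By (5), $\int f\,\mathrm d\nu=F(\xi)$. All mass with $j\ne0$ sits on unsafe points, so $\nu[Sz\le t]\le c(\xi)$. □

**Proof of Theorem 1.** We first construct a Slater point of (4). For each $r=(i,j)$, choose $\hat x_r\in\mathcal C_r$ that satisfies the non-polyhedral constraints of $\mathcal C_i$ strictly. Such a point is obtained by moving any point of $\mathcal C_r$ slightly towards an essentially strictly feasible point of $\mathcal C_i$. Put $\hat\xi=(1,\hat x_r)_{r\in\mathcal R}$. By (S) and Lemma 1, there are $\varepsilon>0$ and a configuration $\xi'$ with $F(\xi')+\varepsilon F(\hat\xi)\in\mathcal B$. Then

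$$
\xi^\circ=\xi'+\varepsilon\hat\xi
$$

is feasible in (4). It strictly satisfies the non-polyhedral constraints, the constraints $m_r\ge0$, and the constraints $\sigma_j^\top y_{ij}\ge t_jm_{ij}$.

Next we show that (4) has optimal value $v$. By Lemma 1, the value is at most $v$. Conversely, let $\xi$ be feasible in (4) and let $\theta\in(0,1]$. The point $(1-\theta)\xi+\theta\xi^\circ$ is feasible and inherits the strict inequalities of $\xi^\circ$, so it is a configuration with $x_r=y_r/m_r$. Lemma 2 turns it into a distribution in $\mathcal P$, whence

$$
v\le(1-\theta)\,c(\xi)+\theta\,c(\xi^\circ).
$$

Letting $\theta\downarrow0$ gives $v\le c(\xi)$.

Finally, (4) is bounded below by $0$ and has the Slater point $\xi^\circ$, so its dual attains the value $v$. To compute this dual, assign the multipliers $\gamma,\lambda,\kappa$ to the constraint $F(\xi)\in\mathcal B$, and assign $\psi_{ij}$ and $\tau_{ij}$ to the conic and half-space constraints, respectively. Drop the terms containing $\tau_{ij}$ when $j=0$. The Lagrangian is the objective of (3) plus

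$$
\sum_{(i,j)\in\mathcal R} m_{ij}\Big[\mathbb I_{[j=0]}-a_i^\top(\lambda-\kappa)-d_i^\top\psi_{ij}+\tau_{ij}t_j\Big]
+\sum_{(i,j)\in\mathcal R} y_{ij}^\top\Big[G_i^\top\psi_{ij}-M^\top\gamma-\tau_{ij}\sigma_j\Big].
$$

The infimum of this expression over $m\ge0$ and $y$ is $0$ if all brackets in the first sum are nonnegative and all brackets in the second vanish, and it is $-\infty$ otherwise. With $\phi_i=\psi_{i0}$, these are exactly the constraints of (3). □

**Proof of Proposition 1.** Define the cells and problem (4) with $t_{ij}$ in place of $t_j$. If a threshold has been raised, then $\sigma_j^\top x$ is not constant on $\mathcal C_i$, and the cell remains nonempty because $\mathcal C_k\Subset\mathcal C_i$. The points removed from the cell lie in $\mathcal C_k$ and hence outside the $i$-th shell. The proof of Lemma 1 is therefore unaffected.

In Lemma 2, only the claim for a one-dimensional $\mathcal C_i$ needs a new argument. In this case $U_i$ consists of finitely many disjoint compact intervals, possibly points, in the relative interior of $\mathcal C_i$. By the choice of $t_{ij}$, each interval lies either inside $\mathcal C_{ij}$ or outside it. If $x_r$ belongs to one of them, then points slightly beyond its two ends lie in $\mathcal C_{ij}\cap\overline{\mathcal C}_i$ and enclose $x_r$. Both lemmas thus remain valid, and the proof of Theorem 1 applies unchanged. □
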